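# Sign vector based proof of consistency for least absolute deviation model selection in regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof that the least absolute deviation (LAD) criterion $CR_p$ of Shende and Kashid (2019) is consistent. The setting is theirs: a fixed number of predictors, independent and identically distributed errors with positive density at the median zero, and a separation condition on wrong models. The penalty is $o(n)$, and its increment at the true dimension diverges. The original proof uses this divergence without stating it, and we show that the theorem is false without it. Our proof bounds the sum of absolute residuals from below by means of finitely many sign vectors and Markov's inequality. It needs no limit distribution, uniform convergence or rate for the estimator. It imposes no moment or leverage condition.

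**Keywords:** linear regression, model selection, consistency, least absolute deviation, sign vector

## 1. Introduction

A regression analysis usually has to decide which of the available predictors belong in the model. Let the data follow

$$y=X\beta+\varepsilon, \tag{1.1}$$

where $X$ is a nonrandom $n\times k$ matrix of rank $k$ whose first column consists of ones, and $k$ is fixed. Throughout, the errors are independent with a common distribution function $F$ such that

$$F(0)=\tfrac12,\qquad f(0)=F'(0)>0. \tag{1.2}$$

We put $\tau=1/\{2f(0)\}$. An LAD fit minimizes the $\ell_1$ norm $\|\cdot\|_1$ of the residual vector. The Euclidean norm is written $\|\cdot\|$.

Many selection criteria add a penalty for complexity to a measure of lack of fit. Rao and Wu (1989) proved consistency for such a criterion based on least squares. Machado (1993) and Wu and Zen (1999) treated M-estimation, and Lee *et al.* (2014) treated quantile regression. Shende and Kashid (2019) introduced the LAD criterion $CR_p$, and their Theorem 1 asserts its consistency. The usual proof of such a result has two parts, which we keep: omitting a relevant predictor is expensive, and adding an irrelevant one gains little. For $CR_p$ the first part is essentially a hypothesis, so the difficulty lies in the second.

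Shende and Kashid obtain the second part by quoting the chi-square limit of the LAD likelihood ratio statistic, a result of Koenker and Bassett (1982). The simplest complete route known to us is the convexity method of Pollard (1991) and Hjort and Pollard (1993); see also Knight (1998). It approximates the objective function by a quadratic, makes the approximation locally uniform, and then locates the minimizer. This requires the maximal leverage to tend to zero.

We bound the gain directly, using only $|x|\ge wx$ for $|w|\le1$. This is weak duality for the linear program of LAD regression (Wagner, 1959), and certifying an $\ell_1$ bound with a suitable vector $w$ is familiar from Candès and Tao (2005). We obtain $w$ by thresholding uniform variables, the device of randomized rounding (Raghavan and Thompson, 1987), which Kalai *et al.* (2008) applied to $\ell_1$ regression for another purpose. Here the uniform variables are the transformed errors themselves. We have not seen the resulting argument elsewhere.

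Section 2 contains the proof and explains the necessary correction to the printed condition on the penalty. Section 3 compares the proof with earlier ones, and Section 4 closes with a discussion.

## 2. Proposed proof

A model $M_\alpha$ is given by a set $\alpha$ of $p_\alpha$ columns of $X$ that includes the intercept. Let $S_\alpha$ be its minimum sum of absolute residuals, and let $S_f$ be that of the full model. Since $1+(k-p)/(n-k+p)=n/(n-k+p)$, the criterion of Shende and Kashid is

$$CR_p(\alpha)=D_\alpha+C_n(p_\alpha),\qquad D_\alpha=\frac2\tau\Big(1-\frac{k-p_\alpha}{n}\Big)(S_\alpha-S_f)\ge0. \tag{2.1}$$

The penalty $C_n(p)$ is nonrandom and increasing in $p$. The selected model $M_{\hat\alpha}$ is any minimizer of (2.1).

Let $V$ be the column space of $X$. The gain of the full fit over the true coefficients is

$$G_n=\|\varepsilon\|_1-S_f=\|\varepsilon\|_1-\min_{v\in V}\|\varepsilon-v\|_1\ge0 .$$

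To bound it, we find for each direction $v\in V$ a vector $w\in[-1,1]^n$ with $w'v\le0$ and with $w'\varepsilon$ close to $\|\varepsilon\|_1$. No step in the direction $v$ can then bring the loss below $w'\varepsilon$.

**Proposition 1.** *Under (1.1) and (1.2), for every $\eta>0$ there is a constant $B$, depending only on $\eta$, $k$ and $F$, such that $\Pr(G_n>B)\le\eta$ for all $n$ and $X$.*

**Proof:** We may take $\varepsilon_i=F^{-1}\{(1+U_i)/2\}$, where $F^{-1}$ is the quantile function and the $U_i$ are independent and uniform on $(-1,1)$. By (1.2), $F(2\tau u)=\frac12+u+o(u)$ as $u\to0$. Hence there is $\delta\in(0,1)$, depending only on $F$, such that almost surely

$$\operatorname{sgn}(U_i)\,\varepsilon_i=|\varepsilon_i|,\qquad\text{and}\qquad |\varepsilon_i|\le2\tau|U_i|\ \text{ whenever }|U_i|\le\delta. \tag{2.2}$$

*The sign vectors.* Fix $\lambda>0$ and an orthonormal basis $e_1,\dots,e_k$ of $V$. Let $A$ consist of the $2k$ vectors $\pm\sqrt k\,(1+\lambda^2)e_j$. By the Cauchy–Schwarz inequality, the convex hull of $A$ contains $(1+\lambda^2)v$ for every unit vector $v\in V$. Put $m_i=\max_{a\in A}|a_i|$, and split the observations into the nonrandom sets $L=\{i:m_i\le\delta\}$ and $H=\{i:m_i>\delta\}$. Then

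$$\sum_i m_i^2\le N:=k^2(1+\lambda^2)^2,\qquad |H|\le N/\delta^2 .$$

For $a\in A$ and $i\in L$, the variable $\operatorname{sgn}(U_i-a_i)$ has mean $-a_i$. Thus

$$\operatorname{sgn}(U_i-a_i)=-a_i+\xi^a_i,$$

where $\xi^a\in\mathbb R^L$ has independent centered coordinates of variance at most one. Write $v_L$ for the restriction of $v$ to $L$, and let $\Pi$ be the orthogonal projection of $\mathbb R^L$ onto $\{v_L:v\in V\}$. Then $E\|\Pi\xi^a\|^2\le\operatorname{tr}\Pi\le k$. By Markov's inequality, with probability at least $1-k^2/(2\lambda^2)$,

$$\|\Pi\xi^a\|\le2\lambda\quad\text{for all }a\in A. \tag{2.3}$$

*Every direction is covered.* Suppose that (2.3) holds. Let $v\in V$ be any unit vector, and put $t=\|v_L\|$. The linear function $a\mapsto a_L'v_L$ equals $(1+\lambda^2)t^2$ at the point $(1+\lambda^2)v$ of the convex hull of $A$. So some $a\in A$ satisfies $a_L'v_L\ge(1+\lambda^2)t^2$. Define $w\in[-1,1]^n$ by $w_i=\operatorname{sgn}(U_i-a_i)$ on $L$ and $w_i=-v_i$ on $H$. Then

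$$\begin{aligned}
w'v&=-(1-t^2)-a_L'v_L+(\Pi\xi^a)'v_L\\
&\le-(1-t^2)-(1+\lambda^2)t^2+2\lambda t=-(1-\lambda t)^2\le0 .
\end{aligned}$$

Consequently,

$$\|\varepsilon-rv\|_1\ge w'(\varepsilon-rv)\ge w'\varepsilon\quad\text{for all }r\ge0. \tag{2.4}$$

*The cost.* If $i\in L$ and $|U_i|>m_i$, then $w_i=\operatorname{sgn}(U_i)$, so $w_i\varepsilon_i=|\varepsilon_i|$. For the other indices we use $|\varepsilon_i|-w_i\varepsilon_i\le2|\varepsilon_i|$ and (2.2). This gives

$$\|\varepsilon\|_1-w'\varepsilon\le T:=2\sum_{i\in H}|\varepsilon_i|+4\tau\sum_{i\in L}m_i\,I(|U_i|\le m_i).$$

Since $T$ does not depend on $v$, (2.4) shows that $G_n\le T$ on the event (2.3). The first sum in $T$ has at most $N/\delta^2$ terms, and the second part of $T$ has mean $4\tau\sum_{i\in L}m_i^2\le4\tau N$. Therefore

$$\Pr(G_n>B)\le\frac{k^2}{2\lambda^2}+\frac N{\delta^2}\Pr\Big(|\varepsilon_1|>\frac{B\delta^2}{4N}\Big)+\frac{8\tau N}{B}.$$

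Choose first $\lambda$ and then $B$ large enough to make the right side at most $\eta$. □

Let $\alpha_0$ consist of the intercept and the predictors with nonzero coefficients. The *optimal* model is $M_o=M_{\alpha_0}$, and its quantities are written $p_o$, $S_o$ and $D_o$. A model is *correct* if $\alpha\supseteq\alpha_0$ and *wrong* otherwise.

**Condition 1.** *For every wrong model $M_\alpha$ and every correct model $M_\gamma$, $\liminf_{n\to\infty}(S_\alpha-S_\gamma)/n>0$ almost surely.*

This is Condition 1 of Shende and Kashid. We use it only when $M_\gamma$ is the full model.

**Condition 2.** *$C_n(p)=o(n)$ for each $p$ and, if $p_o<k$, $C_n(p_o+1)-C_n(p_o)\to\infty$.*

Their printed Condition 2 has $C_n(p)\to\infty$ in place of the last requirement, but their equation (2.8) uses the divergence of the difference. For penalties $C_n(p)=p\,c_n$, which include all four of their consistent penalties $P_4$–$P_7$, the printed condition implies ours. Section 2.2 shows that in general the correction cannot be avoided.

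**Theorem 1. (Consistency Property)** *Under (1.1), (1.2) and Conditions 1 and 2,*

$$\lim_{n\to\infty}\Pr(M_{\hat\alpha}=M_o)=1 .$$

**Proof:** The optimal model contains the true coefficient vector, so $S_o\le\|\varepsilon\|_1$. By Proposition 1, $0\le D_o\le2G_n/\tau=O_p(1)$. For $\alpha\ne\alpha_0$,

$$CR_p(\alpha)-CR_p(\alpha_0)=\{D_\alpha+C_n(p_\alpha)-C_n(p_o)\}-D_o .$$

There are finitely many models, so it suffices to show that the term in braces tends to infinity in probability.

If $M_\alpha$ is correct, then $p_\alpha>p_o$, and the term is at least $C_n(p_o+1)-C_n(p_o)\to\infty$.

If $M_\alpha$ is wrong, put $b_n=1+|C_n(p_\alpha)-C_n(p_o)|=o(n)$. Condition 1 and (2.1) give $D_\alpha/b_n\to\infty$, so the term is at least $D_\alpha-b_n\to\infty$. □

### 2.1. Choice of τ

In practice $\tau$ in (2.1) is replaced by a positive estimate $\hat\tau$ common to all models. Theorem 1 remains valid whenever $\hat\tau$ and $1/\hat\tau$ are both $O_p(1)$. Indeed, each $D_\alpha$ is multiplied by $\tau/\hat\tau$. This preserves the three facts used above: $D_\alpha\ge0$, $D_o=O_p(1)$, and $D_\alpha/b_n\to\infty$ in probability for wrong models. In particular, $\hat\tau$ need not be consistent.

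### 2.2. Choice of penalty

This subsection is not part of the proof of Theorem 1. It uses the following result of Koenker and Bassett (1982). Suppose, in addition to (1.2), that the errors have a continuous positive density and that $X'X/n$ has a positive definite limit. If $M_\alpha$ is $M_o$ with one predictor added, then $2(S_o-S_\alpha)/\tau$ converges in distribution to $\chi^2_1$.

**Proposition 2.** *Under these additional assumptions, if $p_o<k$ and $C_n(p_o+1)-C_n(p_o)$ does not tend to infinity, then $\Pr(M_{\hat\alpha}=M_o)$ does not tend to one.*

**Proof:** Take $M_\alpha$ as above. Both $S_o-S_f$ and $S_\alpha-S_f$ lie in $[0,G_n]$, so $D_o-D_\alpha=2(S_o-S_\alpha)/\tau+O_p(1/n)$. Along some subsequence the penalty increment is at most a constant $b$. Along that subsequence,

$$\Pr(M_{\hat\alpha}=M_o)\le\Pr(D_o-D_\alpha\le b)\to\Pr(\chi_1^2\le b)<1. \qquad\square$$

For example, take $k=2$, predictor values $(-1)^i$, $\beta=(1,0)'$, standard normal errors and $C_n(p)=2p+\log n$. No model is wrong, so Condition 1 holds. The printed Condition 2 also holds, but the penalty increment is 2 and the criterion is inconsistent.

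More generally, consider this classical setting under Condition 1. Among the penalties allowed by the printed statement, Theorem 1 covers exactly those for which the conclusion is true.

## 3. Comparison with earlier proofs

The proof of Shende and Kashid quotes two limit theorems: asymptotic normality of the LAD estimator and the chi-square limit. It also takes $S_\alpha=O_p(1)$ for correct models. That step needs repair, because $S_\alpha=\|\varepsilon\|_1-O_p(1)$ by Proposition 1, and this diverges. The proof in Section 2 uses none of these statements.

The convexity method can give $G_n=O_p(1)$ without passing to the limit law, so it is the fairer comparison. Table 1 lists what each argument has to establish.

**Table 1:** Steps needed to show $G_n=O_p(1)$

| Step | Convexity method | Proposition 1 |
|---|---|---|
| At a fixed point | Second order expansion of the mean loss, and a variance bound for the remainder | Mean and variance of a sign |
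| Passing to all directions | Convexity lemma, giving uniform convergence on compact sets | A linear function on a polytope is largest at a vertex |
| Distant coefficient values | Separate argument confining the minimizer | None, since (2.4) holds on the whole ray |
| Bounding the gain | Minimum of the approximating quadratic | Cost $T$ of the altered signs |
| Design | Full rank, maximal leverage tending to zero | Full rank |

Uniformity can also be obtained by symmetrization and the contraction inequality, as Chiang *et al.* (2026) do for panel quantile regression. Their work likewise uses projections and linear programming duality, within a quadratic approximation. Proposition 1 needs no maximal inequality, because the event (2.3) involves only $2k$ random vectors.

## 4. Discussion

Under Conditions 1 and 2, consistency of $CR_p$ follows from the bound $G_n=O_p(1)$, and that bound follows from $2k$ sign vectors and a completed square. The bound is uniform in $X$, so it includes designs with high leverage points, for which the normal and chi-square limits can fail. By conditioning on $X$, Proposition 1 and hence Theorem 1 also hold for random full rank designs independent of the errors.

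The argument gives no limit distribution, and we have not optimized its constants. As in the original theorem, $k$ is fixed. The search algorithms of Shende and Kashid are not considered here.
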